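\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Necessary and Sufficient Condition for Second Moment Boundedness of Linear Stochastic Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

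\begin{document}
\maketitle

\begin{abstract}
We consider $N$-dimensional linear autonomous stochastic delay equations with finite memory and with additive and multiplicative white noise. First, for arbitrary delay measures, we give a necessary and sufficient condition for the second central moment of every solution to be bounded. No stability or nondegeneracy is assumed, and all critical cases are included. If the drift is exponentially stable, this moment is $O(t^{2N-1})$ at the mean-square stability threshold, and the exponent is sharp. Next, for commensurate delays, we obtain in closed form an entire characteristic function whose largest real zero is the mean-square Lyapunov exponent. For rational delays and real algebraic coefficients, we prove that second moment boundedness is decidable. We also disprove a conjecture of Wang, Li and Lei.
\end{abstract}

\section{Introduction}

The moments of stochastic delay differential equations have a long history (see \cite{LM,Mao,Moh} and the references there). For linear autonomous equations, exponential mean-square stability now has exact characterizations. Boundedness is more delicate. It can persist at the stability threshold, and even when the drift is unstable.

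This paper concerns the It\^o equation
\begin{equation}\label{sdde}
dx(t)=\int_{[0,\tau]}A(dr)\,x(t-r)\,dt+\sum_{k=1}^K\Big(\mu_k+\int_{[0,\tau]}B_k(dr)\,x(t-r)\Big)dW_k(t).
\end{equation}
Here $0<\tau<\infty$, the coefficients $A$ and $B_k$ are real $N\times N$ matrices of finite signed measures, $\mu_k\in\R^N$, and the $W_k$ are independent Wiener processes. The initial function $\phi\in\cC=C([-\tau,0],\R^N)$ is deterministic. As in \cite{WLL}, ``second moment'' means the second central moment. We write $\alpha_0$ for the growth exponent of the equation without noise.

Lei and Mackey \cite{LM} treated scalar equations with one delay by Laplace transforms, and \cite{WLL2} treats a distributed delay. Wang, Li and Lei \cite{WLL} proposed a procedure for systems with one delay and carried it out for $N=K=2$ with decoupled noise. Their characteristic function involves Laplace transforms of products of entries of the fundamental matrix. Their main theorem \cite[Theorem 4.3]{WLL} assumes that an auxiliary exponent $\bar\alpha_0\ge\alpha_0$ is negative. It gives boundedness if all characteristic roots have negative real part. Under a nondegeneracy assumption, it gives unboundedness if some root has positive real part. They leave the critical cases open and conjecture that $\bar\alpha_0=\alpha_0$.

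Several other results are close to ours.
\begin{itemize}
\item Appleby, Mao and Riedle \cite{AMR} use a renewal equation for scalar equations with stable drift and multiplicative noise. Their result includes the critical case.
\item Appleby and Tai \cite{AT} consider systems with undelayed drift and one delay in a multiplicative noise. They obtain a dominant expansion of the second moments and, under an accessibility condition, a criterion for asymptotic mean-square stability.
\item Briat \cite{Briat} characterizes exponential mean-square stability of retarded and neutral systems by stability of the drift together with a spectral radius condition. He also constructs complete Lyapunov--Krasovskii functionals.
\item Iklodi and Dankowicz \cite{ID} derive algebraic equalities that identify second moment stability boundaries of systems with one delay.
\end{itemize}
To our knowledge, no criterion for boundedness of the general system \eqref{sdde} has been given that covers the critical and degenerate cases.

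We give such a criterion. Besides pole conditions on deterministic transfer functions, it involves only two Laurent coefficients, at the origin, of one matrix function $S(\lambda)$. For commensurate delays $S$ has a closed form, and with rational delays and algebraic coefficients the criterion becomes a terminating algorithm. The reduction to a matrix renewal equation is the one used in \cite{AMR,AT,WLL}. The closed form adapts the boundary value problem for delay Lyapunov matrices \cite{IC,Kha}. For one delay, our equation $H(0)=0$ is a condition of the same kind as those of \cite{ID}.

Section 2 collects facts on the deterministic equation and on exponential expansions. Section 3 treats arbitrary delay measures. Theorem \ref{thm:one} gives the growth of the second moment of each solution, and Theorem \ref{thm:main} is the main criterion. Theorem \ref{thm:stable} specializes it to $\alpha_0<0$ and gives the sharp growth bound at the threshold. Section 4 treats commensurate delays. It contains the characteristic function (Theorem \ref{thm:H}), the decidability result (Theorem \ref{thm:dec}), and a counterexample to the conjecture (Example \ref{ex:conj}).

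\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm on $\cC$. The notation $Y\ge0$ means that $Y$ is real, symmetric and positive semidefinite. Transposition never includes complex conjugation. The letters $c,C$ denote positive constants that may change from line to line.

The Laplace transform of $f$, and also its meromorphic continuation, is denoted by $\hat f$. For scalar $f\ge0$ and real $\lambda$, we use a separate symbol for the possibly divergent integral:
\[
\cL f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt\in[0,\infty].
\]

Consider the deterministic equation
\begin{equation}\label{dde}
x'(t)=\int_{[0,\tau]}A(dr)\,x(t-r).
\end{equation}
Its fundamental matrix $X$ is the solution with $X(0)=I$ and $X(t)=0$ for $t<0$. The solution with initial function $\phi$ is given for $t\ge0$ by \cite{HV}
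\begin{equation}\label{xphi}
x_\phi(t)=X(t)\phi(0)+\int_0^\tau X(t-s)f_\phi(s)\,ds,\qquad f_\phi(s)=\int_{(s,\tau]}A(dr)\,\phi(s-r).
\end{equation}
Put
\[
\Delta(\lambda)=\lambda I-\int e^{-\lambda r}A(dr),\qquad h=\det\Delta,\qquad \alpha_0=\sup\{\Re\lambda:h(\lambda)=0\}.
\]
Then $\hat X=\Delta^{-1}$. The function $h$ is entire of exponential type, and $h(\lambda)\sim\lambda^N$ as $\lambda\to+\infty$. By Hadamard's factorization theorem it has a zero, so $\alpha_0>-\infty$.

An \emph{exponential polynomial} is a finite linear combination of functions $t^je^{zt}$ with $z\in\C$. A \emph{trigonometric polynomial} is a finite linear combination of functions $e^{i\omega t}$ with $\omega\in\R$.

\begin{definition}
A Borel function $f$ on $[0,\infty)$ belongs to $\cE$ if, for every $\gamma\in\R$, there is an exponential polynomial $q$ with $\sup_{t\ge0}e^{-\gamma t}|f(t)-q(t)|<\infty$. For vectors and matrices this is understood entrywise.
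\end{definition}

The following lemma consists of classical facts; part (iii) is a form of Landau's theorem on transforms of positive functions. A proof is given in Appendix A.

\begin{lemma}\label{lem:E}
\begin{enumerate}
\item[(i)] The class $\cE$ contains the bounded Borel functions with bounded support. It is closed under sums, products and convolutions. If $f\in\cE$ is extended to $[-\tau,0)$ as a bounded Borel function, then $\int f(\cdot-r)\,\nu(dr)\in\cE$ for every finite measure $\nu$ on $[0,\tau]$.
\item[(ii)] If $f\in\cE$, then $\hat f$ is meromorphic in $\C$, with finitely many poles in each right half-plane. If there are no poles, then $f(t)=O(e^{\gamma t})$ for every $\gamma$. Otherwise, let $\beta$ be the largest real part of a pole, and let $m$ be the largest order of a pole on $\Re\lambda=\beta$. Then
\[
f(t)=t^{m-1}e^{\beta t}\big(f_\infty(t)+O(1/t)\big)\qquad(t\to\infty),
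\]
where $f_\infty$ is a nonzero trigonometric polynomial.
\item[(iii)] If moreover $f$ is scalar and nonnegative, and $\hat f$ has a pole, then $f_\infty\ge0$ and $\beta$ itself is a pole of order $m$.
\item[(iv)] If a vector $F$ and a square matrix $\kappa$ belong to $\cE$, so does the locally bounded solution of $Y=F+\kappa*Y$.
\end{enumerate}
\end{lemma}

We shall use three consequences for $f\in\cE$.
\begin{enumerate}
\item[(E1)] $f$ is bounded if and only if $\hat f$ has no pole in $\Re\lambda>0$ and at most simple poles on $i\R$.
\item[(E2)] $f\in L^2(0,\infty)$ if and only if $\hat f$ has no pole in $\Re\lambda\ge0$.
\item[(E3)] A scalar $f\ge0$ is bounded if and only if $\cL f(\lambda)=O(1/\lambda)$ as $\lambda\downarrow0$.
\end{enumerate}
Statement (E1) and the ``if'' part of (E2) follow from (ii). If $f\in L^2$, then $|\hat f(\lambda)|\le C(\Re\lambda)^{-1/2}$ for $\Re\lambda>0$, which gives the other half of (E2). The estimate in (E3) excludes positive poles and a multiple pole at $0$, so (E3) follows from (ii) and (iii).

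Finally, $X=I+\kappa*X$ with $\kappa(t)=A([0,t])$, which is eventually constant. Hence $X$ and $x_\phi$ belong to $\cE$. Moreover, $\limsup_{t\to\infty}t^{-1}\log\|X(t)\|=\alpha_0$.

\section{Moments of linear stochastic delay differential equations: general delays}

Equation \eqref{sdde} has a unique strong solution $x(t)=x(t;\phi)$. Its supremum over any bounded interval has moments of all orders \cite{Mao,Moh}. Put $u_k(t)=\mu_k+\int B_k(dr)x(t-r)$. The variation-of-constants formula \cite{RRG} reads
\begin{equation}\label{voc}
x(t)=x_\phi(t)+\sum_k\int_0^tX(t-s)u_k(s)\,dW_k(s),\qquad t\ge0.
\end{equation}

\begin{definition}
Let $M(t)$ be the covariance matrix of $x(t;\phi)$, and let $V(t)=V_\phi(t)=\tr M(t)$. The second moment of \eqref{sdde} is \emph{bounded} if $\sup_{t\ge0}V_\phi(t)<\infty$ for every $\phi\in\cC$.
\end{definition}

The map $\phi\mapsto x(t;\phi)-\E x(t;\phi)$ is continuous and affine, with values in the square integrable random vectors. By the Banach--Steinhaus theorem, boundedness is therefore equivalent to a uniform estimate $V_\phi(t)\le C(1+\|\phi\|^2)$.

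\subsection{First moment}

By \eqref{voc}, $\E x(t)=x_\phi(t)$. Define
\begin{gather*}
p_k(t)=\E u_k(t)=\mu_k+\int B_k(dr)\,x_\phi(t-r),\\
g_k(t)=\int B_k(dr)\,X(t-r),\qquad \Gamma_k(\lambda)=\int e^{-\lambda r}B_k(dr).
\end{gather*}
Both $p_k$ and $g_k$ belong to $\cE$. The function $p_k$ is continuous, and $\hat g_k=\Gamma_k\Delta^{-1}$.

\begin{lemma}\label{lem:p}
The function $p_k$ is bounded for every $\phi$ if and only if $g_k$ is bounded. For a constant matrix $Y$, we have $Yp_k\in L^2$ for every $\phi$ if and only if $Y\mu_k=0$ and $Yg_k\in L^2$.
\end{lemma}

\begin{proof}
For $t\ge\tau$, formula \eqref{xphi} gives
\[
p_k(t)=\mu_k+g_k(t)\phi(0)+\int_0^\tau g_k(t-s)f_\phi(s)\,ds.
\]
This proves both ``if'' statements. For the converses, take $\phi(\theta)=X(\tau+\theta)v$ with $v\in\R^N$, including $v=0$. Then $p_k(t)=\mu_k+g_k(t+\tau)v$.
\end{proof}

\subsection{Second moment}

\subsubsection{A general framework}

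Put $P=\sum_kp_kp_k^T$. Let $\Psi$ be the locally bounded solution of
\begin{equation}\label{Psi}
\Psi(t)=X(t)^TX(t)+\sum_k\int_0^tg_k(s)^T\Psi(t-s)g_k(s)\,ds.
\end{equation}
It is the sum of the Neumann series $\sum_{n\ge0}\Psi_n$, where $\Psi_0=X^TX$ and
\[
\Psi_{n+1}(t)=\sum_k\int_0^tg_k(s)^T\Psi_n(t-s)g_k(s)\,ds\ge0.
\]
In particular, there is $\delta>0$ such that
\begin{equation}\label{low}
\Psi(t)\ge X(t)^TX(t)\quad(t\ge0),\qquad \Psi(t)\ge\tfrac12I\quad(0\le t\le\delta).
\end{equation}
By Lemma \ref{lem:E}, $\Psi\in\cE$. Let $S=\hat\Psi$. Let $J$ be the transform of $X^TX$, and let $\cK(\lambda)Y$ be the transform of $\sum_kg_k^TYg_k$. Then
\begin{equation}\label{S}
S(\lambda)=J(\lambda)+\cK(\lambda)S(\lambda).
\end{equation}
The integrals defining $J$ and $\cK$ converge for $\Re\lambda>2\alpha_0$. The matrix $S(\lambda)$ is symmetric, and it is real for real $\lambda$.

\begin{proposition}\label{prop}
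\begin{enumerate}
\item[(i)] We have $M\in\cE$ and
\begin{equation}\label{V}
V(t)=\int_0^t\tr\big(\Psi(t-s)P(s)\big)\,ds.
\end{equation}
\item[(ii)] The function $S$ has a largest real pole $\beta_0$, and $\beta_0\ge2\alpha_0$. If $m_0$ is its order, then $\Psi(t)=O(t^{m_0-1}e^{\beta_0t})$.
\item[(iii)] Suppose that all $\mu_k$ vanish. For every $\gamma>\beta_0$ we have $\E|x(t;\phi)|^2\le C\|\phi\|^2e^{\gamma t}$. If $\phi_n(\theta)=\max(1+n\theta,0)\,v$, then $\E|x(t;\phi_n)|^2\to v^T\Psi(t)v$ for each $t\ge0$.
\end{enumerate}
\end{proposition}

By (ii) and (iii), $\beta_0$ is the \emph{mean-square Lyapunov exponent} of the homogeneous equation, that is, the infimum of the $\gamma$ for which the estimate in (iii) holds.

\begin{proof}
(i) By \eqref{voc} and the stochastic Fubini theorem,
\[
u_k(t)=p_k(t)+\sum_l\int_0^tg_k(t-s)u_l(s)\,dW_l(s).
\]
Put $Q=\sum_k\E\,u_ku_k^T$. The It\^o isometry gives
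\begin{align*}
Q(t)&=P(t)+\sum_k\int_0^tg_k(t-s)Q(s)g_k(t-s)^T\,ds,\\
M(t)&=\int_0^tX(t-s)Q(s)X(t-s)^T\,ds.
\end{align*}
Hence $Q,M\in\cE$. Expand $\int_0^t\tr(\Psi(t-s)Q(s))\,ds$ once by \eqref{Psi} and once by the equation for $Q$. The same double integral appears in both expansions. Cancelling it leaves \eqref{V}.

(ii) We have $\tr\Psi\ge\|X\|^2$, so $\limsup t^{-1}\log\tr\Psi(t)\ge2\alpha_0$. Apply Lemma \ref{lem:E}(ii) and (iii) to $\tr\Psi$. Since $|\Psi_{ij}|\le\tr\Psi$, no entry of $S$ has a pole further to the right, or a pole of higher order on the same vertical line.

(iii) We have $\E|x(t)|^2=|x_\phi(t)|^2+V(t)$. For every $\gamma>2\alpha_0$,
\[
|x_\phi(t)|^2+\tr P(t)\le C\|\phi\|^2e^{\gamma t}.
\]
The estimate now follows from \eqref{V} and (ii). For $\phi=\phi_n$, formula \eqref{xphi} shows that $x_\phi\to Xv$ and $p_k\to g_kv$ pointwise and locally boundedly. The limit follows from \eqref{V} and \eqref{Psi}.
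\end{proof}

We can now describe each individual solution.

\begin{theorem}\label{thm:one}
Fix $\phi\in\cC$, and consider the meromorphic function $\hat V=\tr(S\hat P)$. If it has no real pole, then $M(t)=O(e^{\gamma t})$ for every $\gamma\in\R$. Otherwise, let $\beta$ be its largest real pole and let $m$ be the order of that pole. Then
\[
M(t)=t^{m-1}e^{\beta t}\big(M_\infty(t)+O(1/t)\big),
\]
where $M_\infty\ge0$ is a nonzero matrix trigonometric polynomial. In particular, $V_\phi$ is bounded if and only if $\hat V$ has no positive pole and at most a simple pole at $0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:E}(ii) and (iii) to $V$. Since $|M_{ij}|\le V$, part (ii) gives the expansion of each entry on the same scale, possibly with zero leading term. The matrix $M_\infty$ has nonzero trace. Applying (iii) to $v^TMv$ shows that $M_\infty\ge0$.
\end{proof}

\subsubsection{The boundedness criterion}

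Let $\cR\subset\R^N$ be the span of the vectors $\mu_k+\int B_k(dr)\phi(-r)$, where $1\le k\le K$ and $\phi\in\cC$. Equivalently, $\cR$ is spanned by the $\mu_k$ and the columns of the values of the measures $B_k$. Let $\Pi$ be the orthogonal projection onto $\cR$. Then
\begin{equation}\label{range}
\Pi p_k=p_k,\qquad \Pi g_k=g_k.
\end{equation}
Put
\[
T(\lambda)=\Pi S(\lambda)\Pi,\qquad \psi(t)=\tr(\Pi\Psi(t)\Pi).
\]

\begin{theorem}\label{thm:main}
The second moment of \eqref{sdde} is bounded if and only if the following three conditions hold.
\begin{enumerate}
\item[(B1)] The matrices $\Delta^{-1}\Pi$ and $\Gamma_k\Delta^{-1}$, $1\le k\le K$, have no pole in $\Re\lambda>0$ and at most simple poles on $i\R$.
\item[(B2)] Near the origin, $T(\lambda)=\lambda^{-1}T_{-1}+T_0+O(\lambda)$, where $T_{-1}\ge0$ and $v^TT_0v>0$ for every nonzero $v\in\cR\cap\ker T_{-1}$.
\item[(B3)] For every $k$, we have $T_{-1}\mu_k=0$, and $T_{-1}\Gamma_k\Delta^{-1}$ has no pole on $i\R$.
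\end{enumerate}
\end{theorem}

The case $T_{-1}=0$ is allowed. Condition (B2) is local at $\lambda=0$, so no other pole of $S$ has to be located. The proof rests on three lemmas.

\begin{lemma}\label{lem:nec}
There are $\phi_1,\dots,\phi_n\in\cC$ and $c>0$ such that
\begin{equation}\label{excite}
\sum_{i=1}^n\cL V_{\phi_i}(\lambda)\ge ce^{-\lambda}\cL\psi(\lambda),\qquad\lambda>0.
\end{equation}
If the second moment is bounded, then $\psi$ and all the $g_k$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{V} and Tonelli's theorem,
\begin{equation}\label{double}
\cL V(\lambda)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda(u+s)}\tr\big(\Psi(u)P(s)\big)\,du\,ds.
\end{equation}
The integrand is nonnegative. Choose finitely many $\phi_i$ for which the corresponding vectors $p_k(0)$ span $\cR$. Let $P_i$ be the function $P$ belonging to $\phi_i$. By continuity of the $p_k$,
\[
\sum_i\int_0^1P_i(s)\,ds\ge c\,\Pi.
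\]
Restricting \eqref{double} to $s\le1$ gives \eqref{excite}.

Suppose that the second moment is bounded. Then $\cL V_\phi(\lambda)=O(1/\lambda)$ for every $\phi$, so $\psi$ is bounded by \eqref{excite} and (E3). Next restrict \eqref{double} to $u\le\delta$ and use \eqref{low}. This gives
\[
\cL V(\lambda)\ge c\,\cL(\tr P)(\lambda),\qquad 0<\lambda\le1.
\]
By (E3), every $p_k$ is bounded for every $\phi$. Lemma \ref{lem:p} shows that the $g_k$ are bounded.
\end{proof}

\begin{lemma}\label{lem:local}
Assume \textup{(B1)}. Then \textup{(B2)} holds if and only if $\psi$ is bounded.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is bounded. Then $T(\lambda)=\int_0^\infty e^{-\lambda t}\Pi\Psi(t)\Pi\,dt$ for $\lambda>0$, and $T$ has at most a simple pole at $0$. By \eqref{low}, $T(\lambda)\ge c\Pi$ for $0<\lambda\le1$. Hence $T_{-1}=\lim_{\lambda\downarrow0}\lambda T(\lambda)\ge0$. For $v\in\cR\cap\ker T_{-1}$,
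\[
v^TT_0v=\lim_{\lambda\downarrow0}v^TT(\lambda)v\ge c|v|^2.
\]

Conversely, assume (B2). Decompose $v\in\cR$ as $v_0+v_1$, where $v_0\in\cR\cap\ker T_{-1}$ and $v_1$ is orthogonal to that subspace. For small $\lambda>0$,
\[
v^TT(\lambda)v\ge(c\lambda^{-1}-C)|v_1|^2+c|v_0|^2-C|v_0||v_1|-C\lambda|v|^2\ge0.
\]
Thus $T(\lambda)\ge0$ for small $\lambda>0$.

By (B1) and (E1), the functions $X\Pi$ and $g_k$ are bounded. Therefore
\[
T^{(0)}(\lambda)=\int_0^\infty e^{-\lambda t}\Pi X^TX\Pi\,dt,\qquad
\cK_\Pi(\lambda)Y=\sum_k\int_0^\infty e^{-\lambda t}\Pi g_k^TYg_k\Pi\,dt
\]
converge and are analytic for $\Re\lambda>0$. By \eqref{S}, \eqref{range} and analytic continuation,
\[
T=T^{(0)}+\cK_\Pi T\qquad\text{in }\Re\lambda>0.
\]
For $\lambda>0$ the map $\cK_\Pi(\lambda)$ preserves positive semidefiniteness. Iterating the last identity at a small $\lambda>0$, and using $T(\lambda)\ge0$, we obtain for every $n$
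\[
T(\lambda)\ge\sum_{j=0}^n\cK_\Pi(\lambda)^jT^{(0)}(\lambda)=\sum_{j=0}^n\int_0^\infty e^{-\lambda t}\Pi\Psi_j(t)\Pi\,dt.
\]
Monotone convergence gives $\cL\psi(\lambda)\le\tr T(\lambda)=O(1/\lambda)$. By (E3), $\psi$ is bounded.
\end{proof}

\begin{lemma}\label{lem:L2}
Assume \textup{(B1)} and \textup{(B2)}, and fix $\phi$. Then $V_\phi$ is bounded if and only if $T_{-1}p_k\in L^2$ for every $k$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:p} and \ref{lem:local}, both $P$ and $\Pi\Psi\Pi$ are bounded. In particular $\hat P(\lambda)=O(1/\lambda)$. By \eqref{double} and \eqref{range}, as $\lambda\downarrow0$,
\[
\cL V(\lambda)=\tr\big(T(\lambda)\hat P(\lambda)\big)=\frac1\lambda\sum_k\int_0^\infty e^{-\lambda t}\,|T_{-1}^{1/2}p_k(t)|^2\,dt+O(1/\lambda).
\]
By (E3) and monotone convergence, $V$ is bounded if and only if $T_{-1}^{1/2}p_k\in L^2$ for every $k$. This is equivalent to $T_{-1}p_k\in L^2$.
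\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the second moment is bounded. By Lemma \ref{lem:nec}, the functions $g_k$ and $\psi$ are bounded. By \eqref{low}, so is $X\Pi$. Now (E1) gives (B1), and Lemma \ref{lem:local} gives (B2).

It remains to show that, under (B1) and (B2), boundedness is equivalent to (B3). By Lemmas \ref{lem:L2} and \ref{lem:p}, boundedness is equivalent to $T_{-1}\mu_k=0$ and $T_{-1}g_k\in L^2$ for all $k$. By (E2) and (B1), this is (B3).
\end{proof}

Since $\E|x|^2=|x_\phi|^2+V$, the uncentred moment $\E|x(t;\phi)|^2$ is bounded for every $\phi$ exactly when (B1)--(B3) hold with $\Delta^{-1}$ in place of $\Delta^{-1}\Pi$.

\subsubsection{Stable drift}

When $\alpha_0<0$, the criterion takes a simpler form. The main new content of the next theorem is part (iii).

\begin{theorem}\label{thm:stable}
Assume $\alpha_0<0$.
\begin{enumerate}
\item[(i)] If $\beta_0<0$, then $M(t)$ converges exponentially to a matrix that does not depend on $\phi$.
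\item[(ii)] If $\beta_0>0$, then $\limsup_{t\to\infty}t^{-1}\log V_\phi(t)=\beta_0$ for some $\phi$.
\item[(iii)] If $\beta_0=0$, the second moment is bounded if and only if the pole of $S$ at $0$ is simple and its residue $S_{-1}$ satisfies $S_{-1}\mu_k=0$ for all $k$. Whether or not this holds, $V_\phi(t)=O(t^{2N-1})$ for every $\phi$. The exponent $2N-1$ is attained for every $N$.
\end{enumerate}
\end{theorem}

The growth bound needs the following lemma, which is proved in Appendix B. The bound in it depends neither on the delays nor on $K$.

\begin{lemma}\label{lem:order}
If $\beta_0>2\alpha_0$, then $m_0\le2N-1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Since $\alpha_0<0$, the function $P(t)$ converges exponentially to $\sum_k\mu_k\mu_k^T$.

(i) For $Y\ge0$, let $\Psi^Y$ solve \eqref{Psi} with $X^TYX$ in place of $X^TX$. The proof of \eqref{V} gives
\[
\tr(YM(t))=\int_0^t\tr\big(\Psi^Y(s)P(t-s)\big)\,ds.
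\]
The Neumann series shows that $0\le\Psi^Y\le\|Y\|\Psi$, so $\Psi^Y$ decays exponentially. Hence $\tr(YM(t))$ converges exponentially to a limit independent of $\phi$. Such matrices $Y$ span the symmetric matrices, and (i) follows.

For the remaining parts, note that $S=J+\cK T$ by \eqref{S} and \eqref{range}, while $T=\Pi S\Pi$. Thus $S$ and $T$ have the same poles, with the same orders, in $\Re\lambda>2\alpha_0$.

(ii) By \eqref{V}, $V_\phi(t)=O(e^{\gamma t})$ for every $\gamma>\beta_0$. Since $T$ has a pole at $\beta_0$, we have $\cL\psi(\lambda)\to\infty$ as $\lambda\downarrow\beta_0$. By \eqref{excite}, some $V_{\phi_i}$ has exponential rate at least $\beta_0$.

(iii) Condition (B1) and the pole condition in (B3) hold automatically. By Lemma \ref{lem:local} and (E3), condition (B2) holds exactly when $m_0=1$. In that case $S_{-1}\ge0$ and $\mu_k^TT_{-1}\mu_k=\mu_k^TS_{-1}\mu_k$. So $T_{-1}\mu_k=0$ is equivalent to $S_{-1}\mu_k=0$. This proves the criterion.

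Next, $V(t)\le C\int_0^t\tr\Psi(s)\,ds=O(t^{m_0})$, and Lemma \ref{lem:order} applies. For sharpness, let $Z$ be the $N\times N$ nilpotent Jordan block, choose $\mu$ with $Z^{N-1}\mu\ne0$, and consider
\[
dx=(Z-\tfrac12I)x\,dt+x\,dW_1+\mu\,dW_2.
\]
Here $\alpha_0=-\frac12$. Substitution in \eqref{Psi} shows that $\Psi(t)=e^{tZ^T}e^{tZ}$, so $\beta_0=0$. For $\phi=0$,
\[
V(t)=\int_0^t|e^{sZ}\mu|^2\,ds\sim c\,t^{2N-1}.\qedhere
\]
\end{proof}

\section{Application to equations with commensurate delays}

After a change of time scale, an equation with commensurate delays has the form
\begin{equation}\label{comm}
dx(t)=\sum_{j=0}^dA_jx(t-j)\,dt+\sum_{k=1}^K\Big(\mu_k+\sum_{j=0}^dB_{kj}x(t-j)\Big)dW_k(t),
\end{equation}
with $\tau=d\ge1$. The general equation of \cite{WLL} is the case $d=1$. The space $\cR$ is spanned by the $\mu_k$ and the columns of the $B_{kj}$.

\subsection{The characteristic function}

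For $\lambda\in\C$, put
\[
a_0=A_0-\tfrac\lambda2I,\qquad a_j=e^{-j\lambda/2}A_j\quad(j\ge1),\qquad b_{kj}=e^{-j\lambda/2}B_{kj}\quad(j\ge0).
\]
Let $\mathbf Y=(Y_1,\dots,Y_d)$ be a tuple of complex $N\times N$ matrices. In every such tuple, components with index outside $\{1,\dots,d\}$ are taken to be zero. Define linear maps on these tuples by
\[
(\Omega_1\mathbf Y)_l=-\sum_{j=0}^da_j^TY_{l+j},\qquad(\Omega_2\mathbf Y)_l=-\sum_{j=0}^dY_{j-l+1}^Ta_j,
\]
and set
\begin{equation}\label{exp}
\Omega=\begin{pmatrix}\Omega_1&\Omega_2\\-\Omega_2&-\Omega_1\end{pmatrix},\qquad
\begin{pmatrix}\mathbf Y^+\\ \mathbf Y^-\end{pmatrix}=e^{\Omega/2}\begin{pmatrix}\mathbf Y\\ \mathbf Y\end{pmatrix}.
\end{equation}
For a complex symmetric matrix $Z$, define $\Lambda(\lambda)(Z,\mathbf Y)=(F_0,F_1,\dots,F_d)$ by
\begin{equation}\label{Lambda}
\begin{aligned}
F_0&=a_0^TZ+Za_0+Y_1^-+(Y_1^-)^T+\sum_k\sum_{j=0}^db_{kj}^TZb_{kj},\\
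F_l&=Za_l+Y_{l+1}^--Y_l^++\sum_k\sum_{j=0}^{d-l}b_{kj}^TZb_{k,j+l},\qquad1\le l\le d.
\end{aligned}
\end{equation}
The matrix $F_0$ is symmetric. Thus $\Lambda(\lambda)$ is an endomorphism of a space of dimension $N(N+1)/2+dN^2$. The \emph{characteristic function} of \eqref{comm} is
\[
H(\lambda)=\det\Lambda(\lambda).
\]
It is entire, and it is real on the real axis. We write $x_t(\theta)=x(t+\theta)$ for $-d\le\theta\le0$.

\begin{theorem}\label{thm:H}
For every equation \eqref{comm} the following statements hold.
\begin{enumerate}
\item[(i)] $H(\beta_0)=0$, and every zero of $H$ has real part at most $\beta_0$. In particular, $\beta_0$ is the largest real zero of $H$.
\item[(ii)] If $H(\lambda)\ne0$, then $S(\lambda)$ is the first component of $\Lambda(\lambda)^{-1}(-I,0,\dots,0)$.
\item[(iii)] If $H(\lambda)=0$, there is a nonzero continuous complex-valued quadratic form $\cU$ on $\cC$ such that all solutions of the homogeneous equation satisfy $\E\,\cU(x_t)=e^{\lambda t}\cU(\phi)$.
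\end{enumerate}
\end{theorem}

Part (iii) says that $H$ has no spurious zeros. The proof uses a functional of complete Lyapunov--Krasovskii type (compare \cite{Briat,Kha}), which is constructed in Appendix C.

\begin{lemma}\label{lem:ito}
Suppose that all $\mu_k$ vanish and that $\Lambda(\lambda)(Z,\mathbf Y)=(-\varepsilon I,0,\dots,0)$ for a scalar $\varepsilon$. There is a quadratic form $\cU$ on $\cC$ with the following properties.
\begin{enumerate}
\item[(a)] It extends to a continuous quadratic form of $(\phi(0),\phi)\in\R^N\times L^2(-d,0)$, whose value at $(v,0)$ is $v^TZv$.
\item[(b)] It vanishes identically only if $(Z,\mathbf Y)=0$.
\item[(c)] For all $\phi\in\cC$ and $t\ge0$,
\[
e^{-\lambda t}\,\E\,\cU(x_t)=\cU(\phi)-\varepsilon\int_0^te^{-\lambda s}\,\E|x(s)|^2\,ds.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:H}]
Neither $S$ nor $H$ depends on the $\mu_k$, so we may assume that they vanish. By (a) and Proposition \ref{prop}(iii), every form in Lemma \ref{lem:ito} satisfies
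\begin{equation}\label{Ugrowth}
\E\,\cU(x_t)=O(e^{\gamma t})\qquad\text{for all }\gamma>\beta_0.
\end{equation}
If $H(\lambda)=0$, apply the lemma with $\varepsilon=0$ to a nonzero element of the kernel of $\Lambda(\lambda)$. This proves (iii). Choosing $\phi$ with $\cU(\phi)\ne0$ and using \eqref{Ugrowth}, we get $\Re\lambda\le\beta_0$.

Now let $\Re\lambda>\beta_0$. Then $\Lambda(\lambda)$ is invertible, and we apply the lemma with $\varepsilon=1$. Letting $t\to\infty$ in (c) gives
\[
\cU(\phi)=\int_0^\infty e^{-\lambda s}\,\E|x(s;\phi)|^2\,ds.
\]
Insert the functions $\phi_n$ of Proposition \ref{prop}(iii). By (a) and dominated convergence, $v^TZv=v^TS(\lambda)v$ for all real $v$. Both matrices are symmetric, so $Z=S(\lambda)$. Analytic continuation gives (ii). Since $\beta_0$ is a pole of $S$, it must be a zero of $H$.
\end{proof}

For example, if $N=d=1$, put $\kappa^2=a_0^2-a_1^2$ and $y_\pm=\cosh\frac\kappa2\mp\frac{a_0+a_1}{\kappa}\sinh\frac\kappa2$. Then
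\[
H(\lambda)=-\Big(2a_0+\sum_k(b_{k0}^2+b_{k1}^2)\Big)y_+-2\Big(a_1+\sum_kb_{k0}b_{k1}\Big)y_-.
\]

Together, Theorems \ref{thm:stable} and \ref{thm:H} extend the dichotomy of \cite[Theorem 4.3]{WLL} to all $N$, $K$ and $d$, with the present $H$. They remove the nondegeneracy assumption, settle the critical case, and need only $\alpha_0<0$ in place of $\bar\alpha_0<0$. Even this hypothesis is automatic when $H$ has no zero in $[0,\infty)$, because $\beta_0\ge2\alpha_0$.

The next example shows that $\alpha_0<0$ is strictly weaker than $\bar\alpha_0<0$. In \cite{WLL}, $N=2$ and $\bar\alpha_0$ is the supremum of the real parts of the zeros of $hD$, where
\[
D(\lambda)=\det\big(\widehat{X_{ij}^2}(\lambda)\big)_{i,j=1}^2.
\]

\begin{example}\label{ex:conj}
\emph{There is an equation with $N=2$, $d=1$ and $\alpha_0<0<\bar\alpha_0$.} Start from
\[
x_1'(t)=x_2(t),\qquad x_2'(t)=x_1(t-1)-x_1(t).
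\]
Here
\[
h(\lambda)=\lambda\Big(\lambda+\int_0^1e^{-\lambda s}\,ds\Big),\qquad
\Delta(\lambda)^{-1}=\frac1{h(\lambda)}\begin{pmatrix}\lambda&1\\e^{-\lambda}-1&\lambda\end{pmatrix}.
\]
A zero of the second factor of $h$ with $\Re\lambda\ge0$ would satisfy $|\lambda|\le1$. For such $\lambda$ that factor has positive real part, so there is no such zero.

It follows that $X_{12}(t)\to1$, while the other three entries decay exponentially. Also $X_{21}\not\equiv0$. Hence $D(\lambda)\to-\infty$ as $\lambda\downarrow0$. Since $X(0)=I$, we have $\lambda^2D(\lambda)\to1$ as $\lambda\to+\infty$. So $D$ has a zero $\lambda_1>0$.

Take $0<\epsilon<\lambda_1/2$, and replace $(A_0,A_1)$ by $(A_0-\epsilon I,e^{-\epsilon}A_1)$. This multiplies $X(t)$ by $e^{-\epsilon t}$. The new equation has $\alpha_0=-\epsilon<0$ and $\bar\alpha_0\ge\lambda_1-2\epsilon>0$.
\end{example}

\begin{example}
When $\alpha_0\ge0$, the sign of $\beta_0$ does not determine boundedness. The system
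\[
dx_1=x_1\,dt,\qquad dx_2=-x_2\,dt+dW_2
\]
has $\alpha_0=1$, yet $V(t)=(1-e^{-2t})/2$. Thus the unboundedness statements for $\alpha_0>0$ in \cite[Theorems 3.4 and 4.1]{WLL} need an additional hypothesis.

The system $dx_1=x_2\,dW_1$, $dx_2=-ax_2\,dt$ has $\alpha_0=0$ for every $a\ge0$. Here $\cR=\R e_1$, $T(\lambda)=\Pi/\lambda$ and $\Gamma_1\Delta^{-1}=e_1e_2^T/(\lambda+a)$. Conditions (B1) and (B2) always hold, whereas (B3) holds only for $a>0$. This agrees with $V(t)=x_2(0)^2\int_0^te^{-2as}\,ds$.
\end{example}

\subsection{Deciding boundedness of the second moment}

Numerical approximation alone cannot verify the equalities in Theorem \ref{thm:main}. For algebraic data they can be tested exactly. We use the Lindemann--Weierstrass theorem \cite[Theorem 1.4]{Baker}: if $z_1,\dots,z_n$ are distinct algebraic numbers, then $e^{z_1},\dots,e^{z_n}$ are linearly independent over $\overline{\mathbb Q}$. In particular, $\lambda$ and $e^{-\lambda}$ are both algebraic only when $\lambda=0$. Combining such results with coprimality of polynomials is a technique known from the continuous Skolem problem \cite{COW}.

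\begin{theorem}\label{thm:dec}
There is an algorithm which, given $N,K,d$ and real algebraic $A_j,B_{kj},\mu_k$, decides whether the second moment of \eqref{comm} is bounded. The same holds for equations with finitely many rational delays and real algebraic coefficients.
\end{theorem}

\begin{proof}
A rational change of time scale keeps the coefficients algebraic, so it suffices to treat \eqref{comm}. We use the standard exact algorithms for algebraic numbers and for polynomials over them.

Let $\mathbb F$ be the field of quotients of finite sums $\sum c_ie^{z_i}$ with $c_i,z_i\in\overline{\mathbb Q}$. By the Lindemann--Weierstrass theorem, equality in $\mathbb F$ is decided by collecting terms. The sign of a nonzero real element is then found by approximation.

\emph{Step 1: condition (B2).} The projection $\Pi$ has algebraic entries. The Taylor coefficients at $0$ of $\Omega(\lambda)$ are algebraic matrices. Multiplication by $\Omega(\lambda)/2$ modulo $\lambda^n$ is represented by a block triangular Toeplitz matrix with algebraic entries. The blocks of its exponential are the first $n$ Taylor coefficients of $e^{\Omega(\lambda)/2}$. By the Jordan form, they are computable and have entries in $\mathbb F$.

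The same is therefore true of the Taylor coefficients of $\Lambda$ and $H$. By Theorem \ref{thm:H}(i), $H\not\equiv0$, so we find its first nonzero coefficient in finitely many steps. Theorem \ref{thm:H}(ii) and Cramer's rule now give the principal part and the constant term of $T$ at $0$. Linear algebra over $\mathbb F\cap\R$ decides (B2).

\emph{Step 2: the poles in (B1).} Each nonzero entry of a matrix in (B1) can be written as
\[
f(\lambda)=\frac{p(\lambda,e^{-\lambda})}{q(\lambda,e^{-\lambda})},
\]
where $p,q\in\overline{\mathbb Q}[\lambda,z]$ are coprime and $q$ divides $\det(\lambda I-\sum_jA_jz^j)$. This determinant is monic in $\lambda$, so we may take $q$ and all its factors monic in $\lambda$.

The common zeros of two coprime polynomials in $\overline{\mathbb Q}[\lambda,z]$ have algebraic coordinates, as one sees by taking resultants. Hence two such polynomials have no common zero $(\lambda,e^{-\lambda})$ with $\lambda\ne0$. The nonzero poles of $f$ are therefore exactly the nonzero zeros of $q(\lambda,e^{-\lambda})$, with the same orders. The order of $f$ at $0$ is found from Taylor coefficients.

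Factor $q=q_0(\lambda)q_1(\lambda,z)$, where every irreducible factor of $q_1$ depends on $z$. The roots of $q_0$ and their multiplicities can be computed exactly. We claim that
\begin{equation}\label{noimag}
q_1(i\omega,e^{-i\omega})\ne0\qquad\text{for all real }\omega\ne0.
\end{equation}
Suppose that an irreducible factor $w$ of $q_1$, of degree $n\ge1$ in $z$, vanishes at such a point. Let $\bar w$ have the complex conjugate coefficients. The polynomial
\[
w^*(\lambda,z)=z^n\,\bar w(-\lambda,1/z)
\]
vanishes at the same point. So $w$ and $w^*$ are not coprime, and $w$ divides $w^*$. Their degrees in $\lambda$ agree and $\deg_zw^*\le n$, so $w^*$ is a constant multiple of $w$. But the leading coefficient of $w^*$ in $\lambda$ is $\pm z^n$, whereas that of $w$ is $1$. This contradiction proves \eqref{noimag}.

Divide $q_1(\lambda,e^{-\lambda})$ by the largest power of $\lambda$ that leaves an entire function, and call the result $G$. By \eqref{noimag}, $G$ has no zero on $i\R$. Its zeros are zeros of $h$, so those with $\Re\lambda\ge0$ satisfy $|\lambda|\le\sum_j\|A_j\|$. Take a rational $\rho$ larger than this bound.

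The number of zeros of $G$ in $\Re\lambda>0$ is the integral of $G'/(2\pi iG)$ around the right half-disc of radius $\rho$. The function $G$ is computable and has no zero on the contour. So this integer can be evaluated with error less than $1/2$. We have now decided (B1), and we have listed all poles on $i\R$. These poles are algebraic.

\emph{Step 3: condition (B3).} Suppose that (B1) and (B2) hold. At each of the finitely many poles on $i\R$, the residue of $\Gamma_k\Delta^{-1}$ is computable and has entries in $\mathbb F$. Condition (B3) says that $T_{-1}$ annihilates these residues and the vectors $\mu_k$. These are finitely many equalities in $\mathbb F$.

Theorem \ref{thm:main} completes the proof.
\end{proof}

Theorem \ref{thm:main} thus settles second moment boundedness for every equation \eqref{sdde}. The closed form of Section 4 requires commensurate delays, and we give no bound on the running time of the algorithm. Decidability for incommensurate delays, equations with infinite memory, and moments of higher order are not treated here.

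\appendix

\section{Proof of Lemma \ref{lem:E}}

(i) Sums and functions of bounded support are immediate. Let $f_1,f_2\in\cE$, and write $f_i=q_i+\rho_i$ with $q_i$ an exponential polynomial and $\rho_i=O(e^{\gamma t})$. There is $b>0$ with $f_i=O(e^{bt})$. For $\gamma<0$ we then also have $q_i=O(e^{bt})$. Hence $f_1f_2-q_1q_2=O(e^{(b+\gamma)t})$. Since $\gamma$ is arbitrary, $f_1f_2\in\cE$.

For convolutions, $q_1*q_2$ is an exponential polynomial, and $\rho_1*\rho_2=O(e^{(\gamma+1)t})$. Let $q(t)=t^je^{zt}$. If $\Re z\le\gamma$, then $q*\rho_i=O(e^{(\gamma+1)t})$. If $\Re z>\gamma$, then
\[
(q*\rho_i)(t)=\int_0^\infty q(t-s)\rho_i(s)\,ds-\int_t^\infty q(t-s)\rho_i(s)\,ds.
\]
The first term is an exponential polynomial, and the second is $O(e^{\gamma t})$. Thus $f_1*f_2\in\cE$. Finally, for $t\ge\tau$, integration against $\nu$ preserves exponential polynomials and bounds of the form $O(e^{\gamma t})$.

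(ii) Write $f=q+\rho$ with $\rho=O(e^{\gamma t})$. Then $\hat\rho$ is analytic in $\Re\lambda>\gamma$, and $t^je^{zt}$ has transform $j!(\lambda-z)^{-j-1}$. So the poles of $\hat f$ in $\Re\lambda>\gamma$ are the exponents of $q$ in that half-plane. The order of each pole is one more than the degree of the corresponding polynomial coefficient. All assertions follow, because $\gamma$ is arbitrary.

(iii) The expansion shows that $\operatorname{Im}f_\infty(t)\to0$ and $\liminf\Re f_\infty(t)\ge0$. By almost periodicity, $f_\infty\ge0$ everywhere. The modulus of each Fourier coefficient of $f_\infty$ is then at most its mean value. Since $f_\infty\ne0$, the mean value is positive. This mean value is the coefficient of $t^{m-1}e^{\beta t}$, so $\beta$ is a pole of order $m$.

(iv) The Neumann series shows that $Y$ is exponentially bounded. The function
\[
Z=Y-F-\kappa*F=\kappa*\kappa*Y
\]
is continuous, and $\hat Z=(I-\hat\kappa)^{-1}\hat\kappa^2\hat F$. Fix $\gamma$, and decompose $\kappa$ and $F$ as in (ii), with $\gamma-1$ in place of $\gamma$. By the Riemann--Lebesgue lemma, $\hat\kappa$ and $\hat F$ tend to $0$ as $|\lambda|\to\infty$ in $\Re\lambda\ge\gamma$. By Plancherel's theorem, $\hat\kappa$ is square integrable at infinity on each vertical line in that half-plane.

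Hence $\hat Z$ has finitely many poles in $\Re\lambda\ge\gamma$ and tends to $0$ at infinity there. It is integrable on every vertical line in that half-plane that avoids the poles. Choose $\gamma$ so that $\Re\lambda=\gamma$ contains no pole, and move the line of Laplace inversion to it. The residues give an exponential polynomial, and the remaining integral is $O(e^{\gamma t})$. So $Z\in\cE$, and $Y\in\cE$ by (i). \qed

\section{Proof of Lemma \ref{lem:order}}

We use block triangularization, a standard device for the growth of matrix products and of iterates of completely positive maps (see \cite{Jun,Pas}).

For $\xi=(t,k)$ write $g(\xi)=g_k(t)$. Let $\nu_\lambda$ be the product of $e^{-\lambda t}dt$ and counting measure in $k$. For real $\lambda>2\alpha_0$ and $v\in\R^N$,
\begin{equation}\label{words}
v^T\big(\cK(\lambda)^nI\big)v=\int|g(\xi_n)\cdots g(\xi_1)v|^2\,d\nu_\lambda^{\otimes n}.
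\end{equation}
For $\lambda>\beta_0$, the Neumann series gives $S(\lambda)=\sum_n\cK(\lambda)^nJ(\lambda)$. Since $J(\lambda)$ is positive definite, $\cK(\lambda)^nI\to0$.

Choose a maximal chain of subspaces of $\R^N$, each invariant under $g(\xi)$ for almost every $\xi$. In an adapted basis, $g=D+L$ almost everywhere. Here $D$ is block diagonal, with blocks $D_i$, and $L$ is strictly block upper triangular. Changes of basis affect only the constants below.

Let $\cK_i(\lambda)Y=\int D_i^TYD_i\,d\nu_\lambda$. The diagonal blocks of a product are the products of the diagonal blocks. So \eqref{words} shows that $\cK_i(\lambda)^nI\to0$ for $\lambda>\beta_0$. By positivity, $\cK_i(\lambda)$ has spectral radius less than $1$ on the symmetric matrices. Since $\beta_0>2\alpha_0$, continuity shows that the spectral radius $r_i$ of $\cK_i(\beta_0)$ is at most $1$.

A linear map preserving a proper cone in finite dimension has an eigenvector in that cone for its spectral radius \cite[Chapter 1, Theorem 3.2]{BP}. Hence $\cK_i(\beta_0)Y_i=r_iY_i$ for some nonzero $Y_i\ge0$. If $Y_iv=0$, then
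\[
\int|Y_i^{1/2}D_iv|^2\,d\nu_{\beta_0}=0.
\]
Thus $\ker Y_i$ is invariant under almost every $D_i(\xi)$. By maximality of the chain, $\ker Y_i=\{0\}$. After a change of basis inside each block, we may assume that $Y_i=I$. Then
\[
\int D^TD\,d\nu_{\beta_0}\le I.
\]

Choose $\eta>0$ so that the part of this integral with $t\le\eta$ is at most $I/2$. For $\lambda=\beta_0+\epsilon$ with $0<\epsilon\le1$, we obtain
\[
\int D^TD\,d\nu_\lambda\le\rho^2I,\qquad\rho^2=\tfrac12(1+e^{-\epsilon\eta}),\qquad\int L^TL\,d\nu_\lambda\le C^2I,
\]
where $C$ is independent of $\epsilon$.

Expand the product in \eqref{words} into words in $D$ and $L$. A word with at least $N$ factors $L$ vanishes. By successive integration, a word with $j$ factors $L$, applied to $v$, has $L^2(\nu_\lambda^{\otimes n})$ norm at most $C^j\rho^{n-j}|v|$. Since $\rho^2\ge1/2$, Minkowski's inequality gives
\[
\|\cK(\lambda)^nI\|\le\Big(\sum_{j<N}\binom njC^j\rho^{n-j}\Big)^2\le C'(1+n)^{2N-2}\rho^{2n}.
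\]
The matrix $J(\lambda)$ is bounded near $\beta_0$. Summation over $n$ therefore yields
\[
\|S(\beta_0+\epsilon)\|=O\big((1-\rho^2)^{1-2N}\big)=O(\epsilon^{1-2N}).
\]
Thus $m_0\le2N-1$. \qed

\section{Proof of Lemma \ref{lem:ito}}

For $0\le r\le1$, let $\mathbf U(r)=(U_1(r),\dots,U_d(r))$ be the first component of $e^{(r-1/2)\Omega}(\mathbf Y,\mathbf Y)$. The differential equation generated by $\Omega$ is invariant under exchanging the two components and reflecting $r$ about $1/2$. By uniqueness, the second component is $\mathbf U(1-r)$. Hence
\[
\mathbf U'(r)=\Omega_1\mathbf U(r)+\Omega_2\mathbf U(1-r),\qquad \mathbf U(0)=\mathbf Y^-,\quad \mathbf U(\tfrac12)=\mathbf Y,\quad \mathbf U(1)=\mathbf Y^+.
\]
Define $U(r)=U_l(r-l+1)$ for $l-1\le r<l$, and $U=0$ outside $[0,d)$. For noninteger $r\in(0,d)$, the differential equation becomes
\begin{equation}\label{Ueq}
U'(r)+\sum_{j=0}^da_j^TU(r+j)+\sum_{j=0}^dU(j-r)^Ta_j=0.
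\end{equation}
The jump of $U$ at $l\in\{0,\dots,d\}$ is $Y_{l+1}^--Y_l^+$.

The complex-valued process $y(t)=e^{-\lambda t/2}x(t)$ satisfies
\[
dy(t)=\sum_ja_jy(t-j)\,dt+\sum_k\sum_jb_{kj}y(t-j)\,dW_k(t).
\]
The process $w(t)=\int_0^dU(r)y(t-r)\,dr$ is continuously differentiable, with
\[
w'(t)=\int_0^dU'(r)y(t-r)\,dr+\sum_{l=0}^d(Y_{l+1}^--Y_l^+)\,y(t-l).
\]
By It\^o's formula, the drift of $y(t)^TZy(t)+2y(t)^Tw(t)$ is
\begin{equation}\label{drift}
\begin{aligned}
&2\sum_jy(t)^TZa_jy(t-j)+\sum_k\sum_{i,j}y(t-i)^Tb_{ki}^TZb_{kj}\,y(t-j)\\
&\qquad+2\sum_j\int_0^dy(t-j)^Ta_j^TU(r)y(t-r)\,dr+2y(t)^Tw'(t).
\end{aligned}
\end{equation}
After transposing where necessary, \eqref{drift} consists of sums and integrals of terms $y(t-r_1)^TR\,y(t-r_2)$ with $0\le r_1\le r_2\le d$. For each such term,
\[
y(t-r_1)^TR\,y(t-r_2)+\frac d{dt}\int_{t-r_1}^ty(s)^TR\,y(s-r_2+r_1)\,ds=y(t)^TR\,y(t-r_2+r_1).
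\]
Let $\cV_1(y_t)$ be the total of the integrals over $[t-r_1,t]$, summed and integrated as in \eqref{drift}. By the Cauchy--Schwarz inequality, $\cV_1$ is a bounded quadratic form on $L^2(-d,0)$. Put
\[
\cV(y_t)=y(t)^TZy(t)+2y(t)^Tw(t)+\cV_1(y_t).
\]
Its drift is obtained from \eqref{drift} by replacing each term $y(t-r_1)^TR\,y(t-r_2)$ with $y(t)^TR\,y(t-r_2+r_1)$.

The integral terms then combine to
\[
2\int_0^dy(t)^T\Big[U'(r)+\sum_ja_j^TU(r+j)+\sum_jU(j-r)^Ta_j\Big]y(t-r)\,dr,
\]
which vanishes by \eqref{Ueq}. By \eqref{Lambda}, the remaining terms add up to
\[
y(t)^TF_0\,y(t)+2\sum_{l=1}^dy(t)^TF_l\,y(t-l)=-\varepsilon e^{-\lambda t}|x(t)|^2.
\]
The stochastic integrals are martingales, because the fourth moments of $x$ are locally bounded.

Define $\cU(\phi)$ as the value of $\cV$ on the function $\theta\mapsto e^{-\lambda\theta/2}\phi(\theta)$. Then $\cV(y_t)=e^{-\lambda t}\cU(x_t)$, and taking expectations gives (c). Property (a) is clear from the construction.

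For (b), suppose that $\cU\equiv0$. The pairs $(\phi(0),\phi)$ are dense in $\R^N\times L^2(-d,0)$. Hence, for all $(v,\chi)$ in that space,
\[
v^TZv+2v^T\int_0^dU(r)e^{\lambda r/2}\chi(-r)\,dr+\cV_1(e^{-\lambda\,\cdot/2}\chi)=0.
\]
The part quadratic in $v$ gives $Z=0$. The part linear in $v$ gives $U=0$ almost everywhere. By continuity of $\mathbf U$, we conclude that $\mathbf Y=\mathbf U(\frac12)=0$. \qed

\end{document}
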